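# When Is a Classical-Quantum MAC a Perfect Adder?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two senders hold messages over a field of characteristic $p$, and the receiver of a finite classical-quantum multiple access channel wants their sum. The rate cannot exceed the sum capacity of the channel, nor $\log m$ when each sender has $m$ inputs. We determine exactly which channels attain either ceiling. The first is attained if and only if an additive sub-channel over some $\mathbb F_p^k$ carries the sum capacity under uniform inputs. The second is attained if and only if the inputs have injective labels in some $\mathbb F_p^k$ whose sum can be measured from a single output. The converses hold for arbitrary codes, so coset codes attain a ceiling whenever any code does. If a criterion fails for every $p$, the loss is bounded away from zero over all fields. One of our tools is a Gács–Körner theorem for sums.

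## I. Introduction

A receiver that wants the sum of two messages need not learn either of them. Körner and Marton [2] exploited this in source coding, and Nazer and Gastpar [3] did so on additive multiple access channels (MACs). Following the classical construction of [4], Atif, Padakandla and Pradhan [1] defined the *message-sum capacity* of a classical-quantum (CQ) MAC and bounded it from below using nested coset codes. Their scheme is designed around a channel whose output state depends only on the sum of its inputs. It is carried to other channels by labelling the inputs with field elements, one letter at a time.

This work asks whether that letterwise structure is necessary. Can a long nonlinear code make a perfect adder out of a channel that shows no suitable additive structure in a single use? "Perfect" has two natural meanings: the sum uses all the information the output can carry, or all the information the inputs can carry. We prove that the answer is no in both senses, the second for input alphabets of equal size. Theorems 2 and 3 give necessary and sufficient single-letter conditions. To our knowledge both are new even for classical channels.

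The subsequent work [5] on CQ-MACs enlarges the sufficient conditions of [1]. Among classical converses, Sen, Lim and Kim [6] treat a random ensemble of nested coset codes, Khisti, Hern and Narayanan [7] treat an erasure MAC, and Karamchandani, Niesen and Diggavi [8] treat most pairs of a function and a deterministic channel. Closest in spirit is Sun [9], who decides when the cut-set bound is tight in a linear three-encoder source coding problem. There the field is part of the model, so sumset inequalities apply to it directly. Here the channel is an arbitrary array of density operators, and the group must be extracted from the code. Our gaps are not explicit, and we do not evaluate the capacity when the criteria fail.

Sec. II states the problem and Sec. III explains the idea. Sec. IV proves the Gács–Körner theorem for sums. Secs. V and VI treat the two ceilings, and Sec. VII treats other functions.

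## II. Preliminaries and Problem Statement

Alphabets are finite, Hilbert spaces are finite dimensional, and logarithms are to base 2. Functions of letters act on words letterwise. For classical $T$ and quantum $Y$ we have $H(T|Y)\ge0$, with equality exactly when a measurement of $Y$ reveals $T$.

A CQ-MAC is a collection of density operators $(\rho_{x_1x_2}:x_j\in\mathcal X_j)$ on a system $Y$. A code of block length $n$ over $A=\mathbb F_q^l$ consists of encoders $A\to\mathcal X_j^n$ and a POVM $\{\Lambda_s:s\in A\}$. The messages $M_1,M_2$ are independent and uniform, and the receiver wants $M=M_1+M_2$. The message-sum capacity is the supremum of rates $\frac1n\log|A|$ achievable with vanishing error.

Adding the best pair of fixed dithers shows that arbitrary message distributions, as allowed in [1], give the same capacity. Only the additive group of $A$ matters, and a code can be shortened by restricting it to the best pair of cosets of a subgroup. The capacity therefore depends only on the characteristic $p$, and we denote it $C_p$.

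Fano's inequality gives the cut-set bound and two ceilings:
$$C_p\le C_{\rm cut}:=\max\min\{I(X_1;Y|X_2Q),\,I(X_2;Y|X_1Q)\}\le\min\{C_\Sigma,\ \log\min_j|\mathcal X_j|\}.$$
Here the inputs are independent given a time-sharing variable $Q$, and $C_\Sigma=\max_{p_{X_1}p_{X_2}}I(X_1X_2;Y)$. Our problem is to decide when $C_p$ reaches a ceiling.

In the converses, $n$ runs through an infinite set of integers and $A=\mathbb F_{p_n}^{l_n}$, where **the prime $p_n$ is either constant or tends to infinity**. A *code sequence of rate $R$* has $\log|A|\ge nR-o(n)$ and vanishing error. One exists if $\sup_pC_p=R$, and one with $p_n=p$ exists if $C_p=R$.

We say that $V$ *nearly determines* $T$ if $H(T|V)=o(n)$. Two random words are *close* if their expected Hamming distance is $o(n)$. By Fano's inequality, close words nearly determine each other, and in a code sequence $Y^n$ nearly determines $M$.

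We use three known results.

**(A) Coset codes** [1, Lemma 1]. Let $(V_1,X_1)$ and $(V_2,X_2)$ be independent, with $V_j\in\mathbb F_{p^k}$ and $H(V_1)=H(V_2)$. Then $C_p\ge H(V_1)-H(V_1+V_2|Y)$.

**(M) Marton's inequality** [10]. A law $Q$ on words of length $n$ and a product law $\Pi$ can be coupled with expected Hamming distance at most $\sqrt{nD(Q\|\Pi)}$.

**(T) Noncommutative Balog–Szemerédi–Gowers** [11, Theorems 5.2 and 4.6]. Let $K\ge2$, and let a finite nonempty subset $\mathcal T$ of a group have at least $|\mathcal T|^3/K$ solutions of $g_1g_2^{-1}=g_3g_4^{-1}$. Then there are a set $\Theta=\Theta^{-1}$ and an element $g$ with $|\mathcal T\cap g\Theta|\ge K^{-c}|\mathcal T|$ and $|\Theta^k|\le K^{ck}|\mathcal T|$ for all $k\ge1$. The constant $c$ is absolute.

The next two lemmas are proved in Appendix A. The first is a quantum form of the theorem of Gács and Körner [12], obtained by a standard single-letterization (compare [13]).

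**Lemma 1.** *Let $X^n$ be uniform on $\mathcal X^n$ and jointly distributed with a classical $T$. Consider finitely many memoryless CQ channels with input $X^n$, each of whose outputs nearly determines $T$. Join two letters if their states are non-orthogonal in at least one of the channels, and let $K$ be the connected component of $X$. Then $K^n$ nearly determines $T$.*

**Lemma 2.** *Let $Z^n$ be a random word, jointly distributed with a classical $M$ and sent through a memoryless CQ channel with distinct states. If $I(Z^n;Y^n|M)=o(n)$, then $H(Z^n|M)=o(n)$.*

## III. The Central Idea

Suppose a code uses every input word and makes no errors. Freeze all positions but one. The messages then label the letters at that position, and the receiver can measure the sum of the labels. This is the desired structure.

A code that only approaches the rate $\log m$ may occupy a fraction $2^{-o(n)}$ of the words, with no two codewords differing in just one position. We therefore exchange letters between two large random sets of positions. Up to terms of negligible entropy, the resulting change in the message does not depend on the rest of the word. These changes serve as the labels. Similar labellings appear as "abelian embeddings" in the work of Bhangale, Khot and Minzer [14] on correlation bounds.

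At the ceiling $C_\Sigma$ the codebooks can be exponentially sparse, and a different argument is needed. The output has no room for anything except $M$, so the shift $(M_1,M_2)\mapsto(M_1+d,M_2-d)$ often leaves the received state unchanged. After passing to a subcode, in the spirit of wringing [15], each such shift acts at most positions as a symmetry of the channel. These symmetries inherit commutativity and exponent $p$ from the messages. Recovering a group from many coincidences in a table is also the theme of Gowers and Long [16].

## IV. Sums of Block Functions Reduce to Sums of Letters

**Theorem 1.** *Let $X_1^n,X_2^n$ be independent and uniform, and let $T=f(X_1^n)+g(X_2^n)$ for arbitrary maps $f,g$ into $A$. There are a prime $p$, equal to $p_n$ if that is constant, and maps $v_j:\mathcal X_j\to\mathbb F_p^k$ such that $U=v_1(X_1)+v_2(X_2)$ has the following properties.*

1. *$U^n$ nearly determines $T$.*
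2. *Every CQ-MAC whose output $Y^n$ nearly determines $T$ satisfies $H(U|Y)=0$.*

*Proof.* Apply Lemma 1 to all partitions of $\mathcal X_1\times\mathcal X_2$ that nearly determine $T$, viewed as deterministic channels. It shows that there is a coarsest one, $Z=z(X_1,X_2)$. By Lemma 1 again, if the output of a CQ-MAC nearly determines $T$, then inputs with non-orthogonal states have the same value of $z$. Thus $Z$ has both properties. It remains to show that $z$ has the level sets of a sum.

Call $a,a'\in\mathcal X_1$ *adjacent* if $z(a,b)=z(a',b')$ for some $b,b'$, and let $k_1(a)$ be the connected component of $a$. Define $k_2$ likewise. Write $T(x,y)=f(x)+g(y)$.

*Small perturbations.* If $x,\tilde x$ are close random words, each uniform on $\mathcal X_1^n$, then
$$H\big(f(x)-f(\tilde x)\,\big|\,k_1(x)\big)=o(n).\tag{1}$$
Indeed, take $y$ uniform and independent of $(x,\tilde x)$. The words $z(x,y)$ and $z(\tilde x,y)$ are close. So $z(x,y)$ nearly determines $T(x,y)-T(\tilde x,y)=f(x)-f(\tilde x)$. Lemma 1 for the channel $a\mapsto z(a,X_2)$ gives (1). The same holds for $g$.

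*An exact equation.* Let $m=\max_j|\mathcal X_j|$. Fix disjoint intervals $J_1,\dots,J_{m+3}\subset[0,1]$ of equal length whose union $J$ has measure $\lambda=1/(4m^3)$. Let $s_{ij}$ exchange $J_i$ and $J_j$ by translation. Let $\pi$ collapse $J$ to a point and fix everything else.

A *pattern* is a uniformly distributed measurable map $\xi:[0,1]\to\mathcal X_1$ that is constant on each $J_i$, with all values on $J$ in one component. Patterns $\eta$ for $\mathcal X_2$ are defined likewise. Given a finite partition of $[0,1]$ into cells of measure at least $m\lambda$, any such prescription on $J$ extends to a pattern that is uniform on every cell. In particular, any two prescriptions extend to independent patterns $\xi,\eta$.

Let $\omega$ be uniform on $[0,1]^n$. Consider the additive group of sequences of $A$-valued functions of $\omega$. Let $\mathcal L$ be its quotient by the subgroup of those nearly determined by $\pi(\omega)$. If $p_n=p$, then $p\mathcal L=0$. If $p_n\to\infty$, then $\mathcal L$ is torsion-free, since multiplication by a fixed nonzero integer is eventually a bijection of $A$. Let $\mathsf F(\xi),\mathsf G(\eta)\in\mathcal L$ be the classes of $f(\xi(\omega))$ and $g(\eta(\omega))$.

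We claim that if $(\xi,\eta)$ and $(\xi',\eta')$ are each a pair of independent patterns, then
$$z(\xi,\eta)=z(\xi',\eta')\ \Longrightarrow\ \mathsf F(\xi)+\mathsf G(\eta)=\mathsf F(\xi')+\mathsf G(\eta').\tag{2}$$
Let $W,W'$ be the two resulting pairs of words, and put $\zeta=z(W)=z(W')$ and $T_0=T(W)$. Given $\zeta$, both $W$ and $W'$ have the same product law. Conditioning further on $T_0$ moves either law by average divergence at most $H(T_0|\zeta)=o(n)$.

Apply (M) to both conditional laws and compose the couplings. This gives a $W''$ close to $W'$ such that $(W'',\zeta,T_0)$ has the law of $(W,\zeta,T_0)$. Thus $W''$ is uniform and $T(W'')=T_0$. By (1), $T(W'')-T(W')$ is nearly determined by the component words of $W'$. These are functions of $\pi(\omega)$, which proves (2).

*Exchanges do not depend on their context.* Suppose $z(a,b)=z(a',b')$. For a pattern $\xi$ equal to $a$ on $J_i$ and $a'$ on $J_j$, put
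$$\Delta_{ij}(a,a')=\mathsf F(\xi\circ s_{ij})-\mathsf F(\xi).$$
To see that this is well defined, let $\tilde\xi$ be another such pattern. Suppose first that every value of $(\xi,\tilde\xi)$ has measure at least $m\lambda$. Choose $\eta$ independent of $(\xi,\tilde\xi)$, equal to $b'$ on $J_j$ and to $b$ on the rest of $J$. By (2), both differences equal $\mathsf G(\eta)-\mathsf G(\eta\circ s_{ij})$.

In general, compare both patterns with a third pattern $\hat\xi$ that equals $\xi$ on $J$ and is independent of $(\xi,\tilde\xi)$ off $J$. Every value of $(\xi,\hat\xi)$ and of $(\tilde\xi,\hat\xi)$ has measure at least $(1/m-\lambda)^2\ge m\lambda$, so the first case applies.

*Constructing the labels.* Start from the values $(a,a',a')$ on three intervals $(J_i,J_j,J_k)$ and exchange twice. This gives
$$\Delta_{ij}(a,a')+\Delta_{jk}(a,a')=\Delta_{ik}(a,a').\tag{3}$$
Let $a_0,\dots,a_r$ be a walk of adjacent letters with $r\le m$. Take $\xi$ equal to $a_0$ on $J_1$, to $a_r$ on $J_2$, and to $a_i$ on $J_{i+2}$ for $1\le i\le r$. Exchange $J_1$ successively with $J_3,\dots,J_{r+2}$, and then $J_2$ with $J_{r+2},\dots,J_3$. The result is $\xi\circ s_{12}$. By (3),
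$$\mathsf F(\xi\circ s_{12})-\mathsf F(\xi)=\sum_{i=1}^r\Delta_{12}(a_{i-1},a_i).\tag{4}$$
For closed walks the left side vanishes. So $\Delta_{12}$ is antisymmetric and sums to zero around every simple cycle. Hence $\Delta_{12}(a,a')=v(a')-v(a)$ for some $v:\mathcal X_1\to\mathcal L$. Construct $w:\mathcal X_2\to\mathcal L$ in the same way, and set
$$u(a,b)=\big(v(a)+w(b),\,k_1(a),\,k_2(b)\big).$$
By (2) applied to $s_{12}$, the equality $z(a,b)=z(a',b')$ implies $u(a,b)=u(a',b')$.

*The reverse implication.* Suppose $u(a,b)=u(a',b')$. Choose independent patterns $\xi,\eta$ as in (4) for walks from $a$ to $a'$ and from $b$ to $b'$, with values $(a,b)$ on $J_{m+3}$. Let $W$ be the resulting pair of words, and $W'$ the pair obtained after applying $s_{12}$. By (4), $T(W)-T(W')$ vanishes in $\mathcal L$. So $(W',\pi(\omega))$ nearly determines $T(W)$.

Since $W=W'$ at positions where $\omega_t\notin J$, we may replace $\pi(\omega)$ by $1_J(\omega)$ without changing the conditional law of $W$. Now $(W',1_J(\omega))$ is the output of a memoryless channel with input $W$. The output letter $(a,b,1)$ arises from the input $(a,b)$ on $J_{m+3}$, and from the input $(a',b')$ on $J_2$. The first paragraph of the proof gives $z(a,b)=z(a',b')$.

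Finally, the values of $v$ and $w$ generate a group isomorphic to $\mathbb F_p^k$ or $\mathbb Z^k$. In the second case, reduce modulo a prime large enough to keep distinct sums distinct. Append indicator vectors of $k_1$ to $v$ and of $k_2$ to $w$, in disjoint coordinates. The resulting sum has the level sets of $z$. ∎

## V. Decoding the Sum at the Full Input Rate

**Definition 1.** A CQ-MAC is *$p$-embeddable* if there are injections $v_j:\mathcal X_j\to\mathbb F_p^k$, for some $k$, such that
$$\operatorname{tr}(\rho_{ab}\rho_{a'b'})>0\ \Longrightarrow\ v_1(a)+v_2(b)=v_1(a')+v_2(b').$$

This can be checked by Gaussian elimination: the scalar solutions of these linear equations must separate the letters of each alphabet.

**Theorem 2.** *Let $|\mathcal X_1|=|\mathcal X_2|=m$. Then $C_p=\log m$ if and only if the channel is $p$-embeddable. If it is $p$-embeddable for no prime, then $\sup_pC_p<\log m$.*

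*Proof.* Embeddability says that $H(v_1(X_1)+v_2(X_2)|Y)=0$ for uniform inputs, so (A) gives sufficiency.

For the converse, take a code sequence of rate $\log m$ with codewords $X_j^n$. Since
$$H(M_1|X_1^n)\le H(M_1|Y^nM_2)\le H(M|Y^n)=o(n),$$
we have $H(X_1^n)=n\log m-o(n)$, and likewise for $X_2^n$. By (M), couple each $X_j^n$ to a close uniform word $\tilde X_j^n$, independently for the two senders. Let $\tilde Y^n$ be the output for these words.

Let $E$ list the positions where the input pairs differ, together with the original inputs there. Then $H(E)=o(n)$, and $Y^n$ can be prepared from $(\tilde Y^n,E)$. Hence
$$H(M|\tilde Y^n)+H(\tilde X_1^n|M_1)+H(\tilde X_2^n|M_2)=o(n).\tag{5}$$
Write $M_j$ as a function of $\tilde X_j^n$ and an independent seed. Conditioning reduces entropy, so (5) holds for some fixed values of the two seeds. Then $M=f(\tilde X_1^n)+g(\tilde X_2^n)$, and Theorem 1 gives $U=v_1(\tilde X_1)+v_2(\tilde X_2)$ with $H(U|\tilde Y)=0$. Moreover,
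$$n\log m-o(n)\le H(M_1)=H(M|\tilde X_2^n)\le H(U^n|\tilde X_2^n)+o(n)=nH(v_1(\tilde X_1))+o(n).$$
So $v_1$ is injective, and similarly $v_2$. Since $p_n\to\infty$ was allowed, the last assertion follows too. ∎

If the states in each row and in each column of the array are mutually orthogonal, then $C_{\rm cut}=\log m$. For all such channels, Theorem 2 decides whether the cut-set bound is tight.

**Example 1.** Let $Y=X_1+X_2$ be the integer adder on $\{0,\dots,m-1\}$, with $m\ge2$. The equations $v_1(i+1)+v_2(0)=v_1(i)+v_2(1)$ force $v_1$ to be an arithmetic progression. Hence $C_p=\log m$ exactly when $p\ge m$.

## VI. Decoding the Sum at the Sum Capacity

**Definition 2.** An *additive sub-channel* over $G=\mathbb F_p^k$, $k\ge0$, is a pair of maps $\alpha_j:G\to\mathcal X_j$ such that $\rho_{\alpha_1(u)\alpha_2(w)}=\sigma_{u+w}$ for some states $(\sigma_u:u\in G)$. Its *value* is the Holevo information of the uniform ensemble of these states. Let $L_p$ be the largest value among those with $|G|\le|\mathcal X_1|$.

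**Theorem 3.** *For every CQ-MAC, $C_p=C_\Sigma$ if and only if $L_p=C_\Sigma$. If this fails for every prime, then $\sup_pC_p<C_\Sigma$.*

The proof needs subcodes whose letter statistics survive further expurgation. Call a subset of $A$ or $A^2$ *thick* if its density is $2^{-o(n)}$. "Most $t$" means all but $o(n)$ positions. For a map $w$ from $B\subset A$ to words over a fixed alphabet, let $P_t^B$ be the law of $w_t(a)$ for $a$ uniform on $B$.

**Definition 3.** A thick set $B$ is *stable* for $w$ if every thick $B'\subset B$ satisfies $w_t(B')=w_t(B)$ for most $t$, and $\sum_t\|P_t^{B'}-P_t^B\|_1=o(n)$.

Stability passes to thick subsets, subsequences and letterwise images of $w$. Its error terms are uniform over any family of sets sharing a density bound $2^{-o(n)}$, as one sees by choosing the worst member at each $n$. We also use repeatedly that $o(n)$ positions, and letters at those positions, can be chosen in only $2^{o(n)}$ ways.

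**Lemma 3** (Appendix B). *The following hold, after passing to a subsequence in (a) and (c).*

*(a) Every thick set has a stable subset.*

*(b) If $B,B'$ are stable for $w,w'$ and $E\subset B\times B'$ is thick, then for most $t$,*
$$\{(w_t(a),w'_t(b)):(a,b)\in E\}=w_t(B)\times w'_t(B').$$

*(c) If $E\subset A^2$ is thick and $w,w'$ are defined on its two projections, then these projections have stable subsets $B,B'$ with $E\cap(B\times B')$ thick.*

*Proof of Theorem 3.* Uniform $V_j$ and $X_j=\alpha_j(V_j)$ in (A) give $C_p\ge L_p$. For the converse, take a code sequence of rate $C_\Sigma$ with encoders $x,y$. We pass to subsequences finitely many times without further comment.

*The sum fixes the received state.* Let $Z_t$ name the density operator sent at position $t$. Then
$$I(Z^n;Y^n|M)=I(M_1M_2;Y^n)-I(M;Y^n)\le nC_\Sigma-\log|A|+o(n)\le o(n).$$
By Lemma 2, $H(Z^n|M)=o(n)$. Let $\delta_n>0$ tend to zero and bound both $H(Z^n|M)/n$ and the error probability.

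By Markov's inequality, for at least a third of the sums $s$ there is a state sequence $\zeta(s)$ that has conditional probability at least $2^{-3n\delta_n}$ and is decoded as $s$ with probability at least $1-3\delta_n$. Let $\Gamma$ be the set of message pairs $(a,b)$ that have such a sum and produce $\zeta(a+b)$. It is thick.

By Lemma 3(c), we may assume $\Gamma\subset B_1\times B_2$ with $B_1,B_2$ stable for $x,y$. Consider the array of states with rows $\mathcal R_t=x_t(B_1)$ and columns $\mathcal C_t=y_t(B_2)$. Replacing identical rows by one representative in the encoder changes no state on $B_1\times B_2$, so we may assume the rows are distinct. Put $P_t=P_t^{B_1}$.

Let $N_t$ be the set of permutations $u$ of $\mathcal R_t$ such that for every $c\in\mathcal C_t$ there is $c^*\in\mathcal C_t$ with
$$\rho_{u(r),c}=\rho_{r,c^*}\quad\text{for all }r\in\mathcal R_t.\tag{6}$$
This finite set is closed under composition, so it is a group.

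*Shifts act as symmetries.* Let $\Gamma_d=\{(a,b)\in\Gamma:(a+d,b-d)\in\Gamma\}$. Cauchy–Schwarz gives $\sum_d|\Gamma_d|\ge|\Gamma|^2/|A|$. So the sets $\Gamma_d$ are uniformly thick for $d$ in a thick set $\mathcal D$.

For an element $(d,u)$ of the group $\mathcal G=A\times\prod_t\operatorname{Sym}(\mathcal R_t)$, define
$$B(d,u)=\{a\in B_1:\ a+d\in B_1,\ x_t(a+d)=u_t(x_t(a))\text{ for all }t\}.$$
We claim that there is $\epsilon_n\to0$ such that each $d\in\mathcal D$ has a $u=u(d)$ with $|B(d,u)|\ge2^{-n\epsilon_n}|A|$ and, outside at most $n\epsilon_n$ positions,
$$u_t\in N_t,\qquad\|u_tP_t-P_t\|_1\le\epsilon_n.\tag{7}$$
Here $u_tP_t$ is the image of $P_t$ under $u_t$. It suffices to treat, at each $n$, the $d$ requiring the largest $\epsilon_n$.

Apply Lemma 3(c) to $\Gamma_d$ and the maps $a\mapsto(x(a),x(a+d))$ and $b\mapsto(y(b),y(b-d))$. This gives stable sets $B_1',B_2'$, whose letters at position $t$ form sets $\mu_t\subset\mathcal R_t^2$ and $\nu_t\subset\mathcal C_t^2$. For most $t$, both projections of $\mu_t$ and of $\nu_t$ are onto, by stability of $B_1$ and $B_2$. For most $t$, Lemma 3(b) and the definition of $\Gamma_d$ also give
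$$\rho_{rc}=\rho_{r'c'}\quad\text{for all }(r,r')\in\mu_t,\ (c,c')\in\nu_t.$$
At these positions, if $(r,r')$ and $(r,r'')$ both lie in $\mu_t$, then the rows $r'$ and $r''$ are identical, so $r'=r''$. Thus $\mu_t$ is the graph of a permutation $u_t$, and $u_t\in N_t$.

Shrink $B_1'$ to a thick set on which $(x_t(a),x_t(a+d))$ is constant at each remaining position. At those positions choose any permutation sending the first value to the second. Now $B(d,u)$ is thick. Stability of $B_1$, applied to $B(d,u)$ and its translate by $d$, gives the second part of (7). The claim follows.

Shrinking $\mathcal D$, we may assume that the exceptional positions in (7) are the same for all $d$. Put $g_d=(d,u(d))$.

*The symmetries form an approximate group.* Let $\delta=2^{-o(n)}$. We first show that at most $2^{o(n)}|A|$ elements $g\in\mathcal G$ have $|B(g)|\ge\delta|A|$.

Fix a first coordinate $e$. Among such elements, take a maximal family whose sets $B(e,u)$ have pairwise intersections of density at most $\delta^2/2$. Its size $k$ satisfies $k^2\delta^2\le k+k^2\delta^2/2$ by Cauchy–Schwarz, so $k\le2/\delta^2$. The set of any other such element meets that of a member of the family in a thick set. By stability of $B_1$, their permutations agree at most positions. This leaves $2^{o(n)}$ possibilities for each $e$.

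By Cauchy–Schwarz, $B(g_d)\cap B(g_{d'})$ is uniformly thick for a thick set of pairs $(d,d')\in\mathcal D^2$. Its translate by $d$ lies in $B(g_{d'}g_d^{-1})$. The corresponding quotients therefore take at most $2^{o(n)}|A|$ values. One more use of Cauchy–Schwarz shows that $\mathcal T=\{g_d:d\in\mathcal D\}$ satisfies the hypothesis of (T) with $K=2^{o(n)}$.

After shrinking $\mathcal D$, we thus have $g_d\in g\Theta$ for all $d\in\mathcal D$, where $|\Theta^k|\le2^{o(n)}|A|$ for each fixed $k$. By Lemma 3(a), assume also that $\mathcal D$ is stable for $d\mapsto u(d)$. Fix $d_0\in\mathcal D$ and write
$$h_d=g_{d_0}^{-1}g_d=(d-d_0,\gamma(d))\in\Theta^2.$$
Let $G_t$ be the group generated by $\gamma_t(\mathcal D)$, a set containing the identity. For most $t$ we have $G_t\subset N_t$.

*The groups $G_t$ are elementary abelian.* Only $2^{o(n)}$ elements of $\Theta^k$ have first coordinate zero, because their products with the $h_d$ are distinct elements of $\Theta^{k+2}$. The commutator $[h_d,h_{d'}]\in\Theta^8$ is such an element, so it is constant on a thick set of pairs. By Lemma 3(b), for most $t$ the commutator is constant on $\gamma_t(\mathcal D)^2$. That constant must be the identity, so $G_t$ is abelian.

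If $p_n=p$, then $h_d^p\in\Theta^{2p}$ also has first coordinate zero and is constant on a thick set. By stability, for most $t$ all elements of $\gamma_t(\mathcal D)$ have the same $p$th power, namely the identity. Hence $G_t\cong\mathbb F_p^{k_t}$.

If $p_n\to\infty$, put $e=|\mathcal X_1|!$. The elements $h_d^e=(e(d-d_0),1)$ are distinct for large $n$. The products $h_d^eh_{d'}\in\Theta^{2e+2}$ therefore number at least $|\mathcal D|\,|\gamma(\mathcal D)|$. So $\gamma$ takes $2^{o(n)}$ values and is constant on a thick set. By stability, $G_t$ is trivial for most $t$.

*Transitivity and uniformity.* The set $\{(a,a+d):d\in\mathcal D,\ a\in B(g_d)\}$ is thick and lies in $B_1^2$. By Lemma 3(b), for most $t$ any row is sent to any other by some $u_t(d)$. Thus $G_t$ is transitive on $\mathcal R_t$, and (7) shows that $P_t$ is within $o(1)$ of uniform. A transitive abelian permutation group acts regularly, so $|G_t|=|\mathcal R_t|\le|\mathcal X_1|$.

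*Reading off the sub-channel.* Fix a position with all these properties, a row $r_0$ and any column $c$. For $\gamma\in G_t$, let $\alpha_1(\gamma)=\gamma(r_0)$, and let $\alpha_2(\gamma)$ be the column $c^*$ given by (6). Then
$$\rho_{\alpha_1(\gamma)\alpha_2(\gamma')}=\rho_{\gamma'\gamma(r_0),c}.$$
This is an additive sub-channel. Its value is the Holevo information of column $c$ under the uniform law on $\mathcal R_t$.

Choose $b$ such that $B'=\{a:(a,b)\in\Gamma\}$ is thick. With the second message fixed at $b$, every message in $B'$ is decoded with error at most $3\delta_n$. Fano's inequality and subadditivity of the Holevo information $\chi$ give
$$nC_\Sigma-o(n)\le\log|B'|\le\sum_t\chi\big(\{P_t^{B'}(r);\rho_{r,y_t(b)}\}\big)+o(n).$$
By stability, $P_t^{B'}$ is within $o(1)$ of uniform for most $t$. If $p_n=p$, the right side is therefore at most $nL_p+o(n)$, so $L_p=C_\Sigma$. If $p_n\to\infty$, it is $o(n)$, so $C_\Sigma=0$ and the criterion holds for every prime. ∎

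Suppose both senders apply elements of a finite group, through a unitary representation $V$, to a fixed state:
$$\rho_{x_1x_2}=V_{x_1x_2}\,\rho\,V_{x_1x_2}^\dagger.$$
Uniform inputs are optimal by concavity and symmetry, and they give $C_{\rm cut}=C_\Sigma$. Theorem 3 decides whether the cut-set bound is tight for all these channels.

**Example 2.** Let $\mathcal X_j=\mathbb Z_m$ with $m\ge2$. Let the output be the pure state $\psi_{x_1+x_2}$, where $\psi_u=\sum_{k=0}^{m-1}c_ke^{2\pi iuk/m}|k\rangle$ and all $c_k\ne0$. This covers two successive phase modulations of a coherent state, and also the noiseless adder modulo $m$.

The states are linearly independent, so strict concavity of entropy makes the uniform law on $u$ the unique maximizer of the Holevo information. In an additive sub-channel, $\alpha_1-\alpha_1(0)$ is a homomorphism $\mathbb F_p^k\to\mathbb Z_m$, and the value is $C_\Sigma$ exactly when it is onto. Hence $C_p=C_{\rm cut}$ if and only if $m=p$. With four phases, the capacity stays bounded away from the cut-set bound over all fields.

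## VII. Decoding Other Functions over an Additive CQ-MAC

Proposition 2 of [1] computes a general function by recovering it from a letterwise sum. Theorem 1 shows when this can be done without loss, even allowing arbitrary block encoders.

**Proposition 1.** *Let $\mathcal X_j=\mathbb F_q$ have characteristic $p$, and let $\rho_{x_1x_2}=\sigma_{x_1+x_2}$. Assume that the states $\sigma_u$ are distinct and that the uniform law attains their Holevo capacity $C$. Let $(S_1,S_2)$ be a memoryless source with a strictly positive PMF, and let $F=\phi(S_1,S_2)$ be nonconstant. The supremum of the number of values of $F$ computable per channel use is at most $C/H(F)$. Equality holds if and only if $\phi$ has the same level sets as $v_1+v_2$ for some maps $v_j$ into some $\mathbb F_p^k$.*

*Proof.* The bound is Fano's inequality. For sufficiency, compress $v_1(S_1)+v_2(S_2)$ linearly to its entropy [2] and use $C_p=C$.

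Conversely, suppose $N$ values are computed in $n$ uses with $NH(F)=nC-o(n)$. Let $T$ be the sum of the two codewords. Then $H(F^N|T)=o(n)$. Also
$$I(T;Y^n|F^N)=I(T;Y^n)-I(F^N;Y^n)=o(n),$$
so Lemma 2 gives $H(T|F^N)=o(n)$.

Write the source PMF as a mixture in which the uniform PMF has weight $\theta>0$. Reveal the positions drawn from the other component, and the source letters there. For some realization, at least $\theta N/2$ positions remain and both conditional entropies are still $o(n)$. At those positions the two sources are independent and uniform.

Theorem 1, applied with the deterministic channel $\phi$, gives a letterwise sum $U$ with $H(U|F)=0$. Its word nearly determines $T$, and hence the word of $F$. So $H(F|U)=0$ as well. ∎

**Example 3.** For a strictly positive source on two bits, the integer sum meets this bound over a ternary adder. It does not over a binary adder, because in characteristic 2 the equation $v_1(0)+v_2(1)=v_1(1)+v_2(0)$ also identifies the inputs $(0,0)$ and $(1,1)$.

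## Appendix A. Proofs of the Entropy Lemmas

We use a compactness fact. Suppose $\alpha,\beta\ge0$ are continuous on a compact set and $\alpha$ vanishes wherever $\beta$ does. Then for every $\epsilon>0$ there is a constant $c_\epsilon$ with $\alpha\le\epsilon+c_\epsilon\beta$. So averages of $\alpha$ tend to zero whenever the corresponding averages of $\beta$ do.

*Proof of Lemma 1.* Let $P$ be uniform on $\mathcal X$, and for one of the channels write $\rho_Q=\sum_xQ(x)\rho_x$. Put $T'=(T,K^n)$ and $V_t=(T',X^{t-1})$. Since $K$ can be measured from $Y$, we have $H(T'|Y^n)=o(n)$. The chain rule and data processing give
$$I(T';X^n)=\sum_tI(V_t;X_t),\qquad I(T';Y^n)=\sum_tI(T'Y^{t-1};Y_t)\le\sum_tI(V_t;Y_t).$$
Let $Q$ be the conditional law of $X_t$ given $V_t$, at a uniformly chosen position $t$. It follows that the continuous nonnegative function $D(Q\|P)-D(\rho_Q\|\rho_P)$ has mean $o(1)$.

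Suppose this function vanishes at $Q$. Petz's theorem [17] states that equality in data processing forces the transpose channel at $P$ to recover $Q$. Here that means $Q\kappa=Q$, where
$$\kappa(x,x')=|\mathcal X|^{-1}\operatorname{tr}\big(\rho_x\rho_P^{-1/2}\rho_{x'}\rho_P^{-1/2}\big)$$
is the transition matrix of the square-root measurement. It is symmetric and stochastic, so $\sum_{x,x'}\kappa(x,x')(Q(x)-Q(x'))^2=0$. The measurement thus perfectly distinguishes letters with different values of $Q$, and their states are orthogonal.

If the function vanishes for every one of the channels, then $Q$ is constant on components, so $D(Q\|P)-D(Q_K\|P_K)=0$. By compactness the latter difference has mean $o(1)$. That is,
$$I(T;X^n|K^n)=\sum_tI(V_t;X_t|K_t)=o(n).$$
Adding $H(T|X^n)\le H(T|Y^n)=o(n)$ gives $H(T|K^n)=o(n)$. ∎

*Proof of Lemma 2.* We have $I(Z^n;Y^n|M)\ge\sum_tI(Z_t;Y_t|MZ^{t-1})$. For distinct states, the Holevo information of an input law vanishes only at point masses, where its entropy also vanishes. Compactness gives $\sum_tH(Z_t|MZ^{t-1})=o(n)$. ∎

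## Appendix B. Existence and Properties of Stable Sets

*Proof of Lemma 3.* (a) Let $\Phi$ be a uniformly bounded function on nonempty subsets of the thick set $B$. Put
$$\varphi=\inf_{s>0}\ \limsup_n\ \max\{\Phi(B'):B'\subset B,\ |B'|\ge2^{-sn}|A|\}.$$
A diagonal choice gives a subsequence and a thick $B^*\subset B$ with $\Phi(B^*)\ge\varphi-o(1)$. Every thick $B'\subset B^*$ then satisfies $\Phi(B')\le\Phi(B^*)+o(1)$.

First take $\Phi(B')=\|P^{B'}\|^2$ for the inner product $\langle P,Q\rangle=\frac1n\sum_{t,r}P_t(r)Q_t(r)$. The function $a\mapsto\langle P^{\{a\}},P^{B^*}\rangle$ takes values in $[0,1]$ and has mean $\|P^{B^*}\|^2$ on $B^*$. It is therefore at least $\|P^{B^*}\|^2-1/n$ on a subset $B^{**}$ of relative size at least $1/(n+1)$. Every thick $B'\subset B^{**}$ satisfies
$$\|P^{B'}-P^{B^*}\|^2\le\|P^{B'}\|^2-\|P^{B^*}\|^2+2/n\le o(1).$$
This gives the condition on laws for $B^{**}$ and all its thick subsets. Now repeat the diagonal choice inside $B^{**}$ with $\Phi(B')=-\frac1n\sum_t|w_t(B')|$. The resulting set also satisfies the condition on supports.

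(b) The elements $a$ of degree at least $|E|/(2|A|)$ form a thick set, and their neighbourhoods $E_a$ are uniformly thick. So $w'_t(E_a)=w'_t(B')$ outside $o(n)$ positions. These exceptional positions are the same for all $a$ in some thick $B''\subset B$. Since $w_t(B'')=w_t(B)$ for most $t$, the claim follows.

(c) By (a), choose a stable $B$ among the elements of degree at least $|E|/(2|A|)$. Then $E\cap(B\times A)$ is thick. Repeat on the second coordinate. ∎

## References

[1] T. A. Atif, A. Padakandla and S. S. Pradhan, "Computing sum of sources over a classical-quantum MAC," arXiv:2103.02082, 2021.

[2] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[3] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[4] A. Padakandla and S. S. Pradhan, "Computing sum of sources over an arbitrary multiple access channel," arXiv:1301.5684, 2013.

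[5] M. A. Sohail, T. A. Atif, S. S. Pradhan and A. Padakandla, "Unified approach for computing sum of sources over CQ-MAC," arXiv:2202.10403, 2022.

[6] P. Sen, S. H. Lim and Y.-H. Kim, "On the optimal achievable rates for linear computation with random homologous codes," arXiv:1805.03338, 2018.

[7] A. Khisti, B. Hern and K. Narayanan, "On modulo-sum computation over an erasure multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[8] N. Karamchandani, U. Niesen and S. Diggavi, "Computation over mismatched channels," arXiv:1204.5059, 2012.

[9] H. Sun, "Capacity meets the four subspace problem: Distributed linear computation and the cross-ratio," arXiv:2610.42023, 2026.

[10] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[11] T. Tao, "Product set estimates for non-commutative groups," *Combinatorica*, vol. 28, 2008; arXiv:math/0601431.

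[12] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inf. Theory*, vol. 2, 1973.

[13] I. Devetak and A. Winter, "Distilling common randomness from bipartite quantum states," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[14] A. Bhangale, S. Khot and D. Minzer, "On approximability of satisfiable $k$-CSPs: I," *Proc. STOC*, 2022.

[15] R. Ahlswede, "An elementary proof of the strong converse theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, vol. 7, 1982.

[16] W. T. Gowers and J. Long, "Partial associativity and rough approximate groups," *Geom. Funct. Anal.*, vol. 30, 2020.

[17] D. Petz, "Sufficiency of channels over von Neumann algebras," *Quart. J. Math.*, vol. 39, 1988.
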